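# Energy as an Outcome-Dependent Cost: Tight Bounds for Decision Trees and Input Negations

Claude

*Autonomous unpublished manuscript*

## Abstract

The energy of a Boolean circuit is the largest number of gates that output 1 on a single input. We study circuits of AND, OR and NOT gates of fan-in at most two, and settle both questions left open by Sun, Sun, Wu and Xia. First, the largest energy complexity of a function with decision tree depth $D$ is $(\frac12+o(1))D^2/\log_2 D$. This refutes their conjecture that it is $\Theta(D^2)$, and to our knowledge gives the first superlinear lower bound. Second, negating some of the inputs of a function can raise its energy complexity from $E$ to at most $O(E^2)$. This is tight, and improves a bound of $O(E^4)$. Both results come from viewing a circuit as an *auditing* procedure, in which the price of a question depends on its answer.

## 1 Introduction

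Circuit size charges for every gate. Energy complexity charges only for the gates that output 1, so a very large circuit is cheap if most of it stays silent on each input. Sun et al. (2018) showed that energy complexity is polynomially related to decision tree depth. A function of depth $D$ needs energy $\Omega(\sqrt D)$, and energy $\frac12D^2+O(D)$ suffices. They showed that the first bound is tight, and closed with two questions. Is the quadratic upper bound tight, as they conjectured? And how much can the energy complexity change when some of the inputs, and possibly the output, are negated?

We answer these questions using an idea from active learning. In the *auditing* model of Sabato, Sarwate and Srebro (2013), a learner pays for a label only when it takes one particular value. Binary search is then a poor way to locate a threshold, because a scan from the free end pays only once.

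A circuit that simulates a decision tree faces similar prices. It can afford only a few NOT gates, and exponentially many nodes of the tree must share them. An answer of 1 therefore travels to its NOT gate along a long path of active gates, while an answer of 0 leaves that path silent. Our circuits replace short binary searches by scans. Our lower bound shows that the resulting balance between cheap and expensive answers is optimal.

Energy complexity goes back to Vaintsvaig (1961) and Kasim-Zade (1992). The first upper bound in terms of decision tree depth, $O(D^3)$, is due to Dinesh, Otiv and Sarma (2018). For threshold circuits, Uchizawa et al. (2006) relate energy to the number of 1-answers in a decision tree, and Uchizawa et al. (2011) prove size–energy tradeoffs. The tradeoff between the number of questions and the number of expensive answers is familiar from the egg-dropping puzzle. We credit further ingredients where they are used.

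#### Notation and Setup

Logarithms are to base 2, and $x\le y$ denotes the coordinatewise order on $\{0,1\}^n$. A circuit consists of binary AND gates, binary OR gates and NOT gates, with unbounded fan-out. Input variables are not counted as gates. A gate is *active* on $x$ if it outputs 1. The *energy* of a circuit is the maximum over $x$ of the number of active gates, and $\mathrm{EC}(f)$ is the least energy of a circuit for $f$.

The decision tree depth of $f$ is $\mathrm{DT}(f)$. Its *alternation* $\mathrm{alt}(f)$ is the largest $a$ for which there are inputs $x^0\le\dots\le x^a$ with $f(x^{i-1})\ne f(x^i)$ for all $i$. We call $f$ a *shift* of $g$ if $f(x)=g(x\oplus\sigma)\oplus\beta$ for some $\sigma\in\{0,1\}^n$ and $\beta\in\{0,1\}$. This covers the pairs that Sun et al. call isomorphic or co-isomorphic.

When analyzing a given circuit we assume, as they do, that no NOT gate feeds a NOT gate and that no two NOT gates have the same input. Any violation can be removed by deleting a gate and rewiring. A NOT gate is *outer* if it is fed by a variable, and *inner* otherwise. We list the inner NOT gates in topological order as $\nu_1,\dots,\nu_m$, and write $\gamma_s$ for the gate feeding $\nu_s$. The *stage* of a gate is the largest $s$ such that $\nu_s$ is that gate or has a directed path to it, and is 0 if there is no such $s$. Thus $\gamma_{s+1}$ has stage at most $s$.

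## 2 Energy vs. Query Complexity: Summary of Results

The two questions concern the quantities
$$\mathcal E(D)=\max\{\mathrm{EC}(f):\mathrm{DT}(f)\le D\},$$
$$\Gamma(E)=\max\{\mathrm{EC}(f): f\text{ is a shift of some }g\text{ with }\mathrm{EC}(g)\le E\}.$$
Table 1 compares our results with the earlier bounds.

| | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $\mathcal E(D)$ | $\Omega(D)$ | $\frac12D^2+O(D)$ | $\dfrac{D^2}{2\log(D/\log D)}\pm O\!\left(\dfrac{D^2}{\log^2D}\right)$ |
| $\Gamma(E)$ | $\Omega(E^2)$ | $O(E^4)$ | $\Theta(E^2)$ |

*Table 1: The earlier bounds follow from Dinesh et al. (2018) and Sun et al. (2018). The bound $O(E^4)$ combines $\mathrm{EC}=O(\mathrm{DT}^2)$ with $\mathrm{DT}=O(\mathrm{EC}^2)$.*

Let $\mathcal H_D$ be the class of functions that are computed by a complete tree of depth $D$ with $2^D-1$ distinct variables, and that depend on all of these variables. Sun et al. conjectured that its members have energy complexity $\Theta(D^2)$. We show that every member satisfies the estimate in the first row of the table. The class is therefore asymptotically extremal, but its energy is smaller than conjectured by a factor of order $\log D$.

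For shifts, we turn a circuit of energy $E$ into an auditing procedure that reads $O(E^2)$ variables and sees only $O(E)$ ones. We then turn the shifted procedure back into a circuit. Scanning again saves a logarithmic factor, which is what makes the bound tight.

The longer proofs appear in Appendix A.

## 3 Auditing Inside a Circuit

Consider $t$ consecutive levels of a decision tree, ending at depth $d$. The circuit of Sun et al. reports the answer at each level through an OR tree of depth about $d$, at a total cost of about $td$.

Instead, we can scan the $2^t$ possible answer strings, from $1^t$ down to $0^t$, and check only the 1-answers of each string. The first string to pass is the true one, so only one report is ever sent. Each step of the scan needs one NOT gate, and the total cost is about $2^t+d$. This is the threshold scan of Sabato et al., with 1 as the expensive answer. The same ordering underlies the conversion of decision trees with monotone queries into decision lists (see Amireddy et al., 2020).

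For use in Section 5, we describe the construction for a more general kind of tree. A *monotone program* is a binary decision tree in which each internal node $v$ holds a list, possibly empty, of AND and OR gates.

- The *signals* available at $v$ are the variables, the constants, and the gates held by $v$ and its ancestors. Each gate is fed by two earlier signals.
- One available signal $\varphi_v$ is the question asked at $v$. An input $x$ moves to the child $v0$ or $v1$ according to $\varphi_v(x)$. Leaves carry output bits.
- A node may also specify an available signal $\psi_v$ such that $\psi_v(x)=1-\varphi_v(x)$ for every $x$ that reaches $v$. It is then *two-sided*. All other internal nodes are *one-sided*.

Nodes that no input reaches are deleted. The *work* of a program is the maximum, over root-to-leaf paths, of the number of internal nodes plus the number of gates they hold.

Fix an integer $t\ge1$. Suppose that each path has at most $\Delta$ one-sided nodes, and let $R=\lceil\Delta/t\rceil$. Insert one-sided nodes with the constant question 1 just above the leaves, until each path has exactly $Rt$ one-sided nodes.

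A node with $(b-1)t+i$ one-sided proper ancestors, where $1\le i\le t$, belongs to *round* $b$. Its *word* is the string of answers at the last $i$ of these ancestors. A node with no such ancestor has round 0 and the empty word. An *exit* is a child of a one-sided node whose own word has length $t$. Every input reaches exactly one exit in each of the rounds $1,\dots,R$.

> **Algorithm 1: Building a circuit by scanning**
>
> The circuit has a signal $r_v$ for each node $v$, meant to indicate that the input reaches $v$.
>
> 1. Set $r_{\mathrm{root}}=1$.
> 2. Replace each gate $\alpha\circ\alpha'$ held by $v$ with $(\alpha\wedge r_v)\circ(\alpha'\wedge r_v)$.
> 3. For each round $b\ge1$ and each $p\in\{0,1\}^t$, let $G_{b,p}$ be a balanced OR of the signals $r_e$, over the exits $e$ of round $b$ with word $p$. For $1\le|p|<t$, set $G_{b,p}=G_{b,p0}\vee G_{b,p1}$.
> 4. Set $r_{v1}=r_v\wedge\varphi_v$.
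> 5. If $v$ is two-sided, set $r_{v0}=r_v\wedge\psi_v$.
> 6. If $v$ is one-sided, and $v0$ has round $b$ and word $p0$, set $r_{v0}=r_v\wedge\neg G_{b,p1}$. Use a single NOT gate for each pair $(b,p)$.
> 7. Output a balanced OR of the signals $r_v$ over the leaves labeled 1.
>
> An empty OR is the constant 0.

In step 6 the circuit never negates $\varphi_v$ itself. It infers that the answer was 0 from the fact that no exit with prefix $p1$ has reported.

**Lemma 3.1.** *Let $f$ be computed by a monotone program with work at most $W$, with $N$ leaves, and with at most $\Delta\ge1$ one-sided nodes on each path. Let $t\ge1$ and $R=\lceil\Delta/t\rceil$, and let $N_b$ be the number of exits of round $b$. Then*
$$\mathrm{EC}(f)\le 3W+\sum_{b=1}^R\left(\lceil\log N_b\rceil+2^{t+1}\right)+\lceil\log N\rceil+2 .$$
*Moreover $N_b\le N$, and $N_b\le2^{bt}$ if there are no two-sided nodes.*

**Theorem 3.2 (Upper bound for decision trees).** *If $\mathrm{DT}(f)\le D$ and $D\ge4$, then*
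$$\mathrm{EC}(f)\le\frac{D^2}{2\log(D/\log D)}+O\!\left(\frac{D^2}{\log^2D}\right).$$

*Proof.* A decision tree is a monotone program with no gates and no two-sided nodes. Apply Lemma 3.1 with $W=\Delta=D$, $N\le2^D$ and $t=\lfloor\log(D/\log D)\rfloor$. Then
$$\sum_{b=1}^R\lceil\log N_b\rceil\le \frac{tR(R+1)}2\le\frac{D^2}{2t}+O(D),$$
and $R\,2^{t+1}=O(D^2/\log^2D)$. The remaining terms are $O(D)$. The rounding in the choice of $t$ changes $D^2/(2t)$ by $O(D^2/\log^2D)$. ∎

## 4 A Lower Bound from Alternation

We now show that no circuit does substantially better. The starting point is Markov's (1958) observation that, once the values of the NOT gates are fixed, every other gate is monotone along a chain of inputs. Locating the input on the chain is then a threshold problem.

We cut the circuit at distance $j$ from its NOT gates, and regard the active gates in the cut as the expensive answers of an auditing procedure for this problem. Sun et al. used distance from the output to prove an $\Omega(\log n)$ bound, by following one long path. Here we show that a typical cut contains many active gates.

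Fix a circuit for $f$ whose output is a gate. Let $L_0$ consist of $\gamma_1,\dots,\gamma_m$, together with the output gate if it is an AND or an OR. For $j\ge1$, let $L_j$ be the set of AND and OR gates that feed a gate of $L_{j-1}$ and lie in no earlier layer. Let $V_j$ be the set of variables that feed an outer NOT gate or a gate of $L_0\cup\dots\cup L_{j-1}$.

Write $K_{j,s}(x)$ for the number of gates of stage $s$ in $L_j$ that are active on $x$. The *$j$-signature* of $x$ is
$$\big(x|_{V_j},\,K_{j,0}(x),\dots,K_{j,m}(x)\big).$$
The signature does not say which gates of $L_j$ are active. Along a chain, the counts are enough.

**Lemma 4.1.** *Let $j\ge1$ and $x\le z\le y$. If $x$ and $y$ have the same $j$-signature, then $f(x)=f(z)=f(y)$.*

*Proof.* The three inputs agree on $V_j$, and hence on the outer NOT gates. Suppose that they also agree on $\nu_1,\dots,\nu_s$, which holds vacuously for $s=0$. Then each gate of stage at most $s$ is nondecreasing along $x,z,y$ (Fact 2 in the appendix). Since the counts for $x$ and $y$ are equal, each gate of $L_j$ of stage at most $s$ takes the same value on all three inputs.

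Now take a gate of $L_0\cup\dots\cup L_{j-1}$ of stage at most $s$. It can be fed only by variables in $V_j$, by outer NOT gates, by $\nu_1,\dots,\nu_s$, and by gates of $L_0\cup\dots\cup L_j$ of stage at most $s$. By induction in topological order, it too takes the same value on all three inputs. If $s<m$, this applies to $\gamma_{s+1}$, so the inputs agree on $\nu_{s+1}$. On reaching $s=m$, we find that they agree on all NOT gates and on all of $L_0$. One of these is the output. ∎

The points of an alternating chain therefore have distinct signatures. Signatures with small counts are few, so $L_j$ has many active gates on a random point of the chain. The same distribution serves for every $j$, and the contributions of the layers add up.

**Theorem 4.2 (Lower bound from alternation).** *Let $\ell=\log(\mathrm{alt}(f)+1)\ge16$. Then*
$$\mathrm{EC}(f)\ge\frac{(\ell-2\log\ell-3)^2}{2\log(4\ell/\log\ell)}-1 .$$

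Dinesh and Sarma (2017) showed that a complete tree with distinct variables can have alternation $2^D-1$. Their chain gives the following corollary.

**Corollary 4.3 (Energy complexity of depth $D$).** *Both $\mathcal E(D)$ and $\mathrm{EC}(h)$, for every $h\in\mathcal H_D$, are*
$$\frac{D^2}{2\log(D/\log D)}\pm O\!\left(\frac{D^2}{\log^2D}\right).$$

*Proof.* Theorem 3.2 gives the upper bound. For the lower bound, draw the tree of $h$ with 0-children on the left. Number the leaves $0,\dots,2^D-1$ from left to right, and number the variables $1,\dots,2^D-1$ by an in-order traversal. Let $x^i$ be the input whose ones are exactly the first $i$ variables. These inputs form a chain, and $x^i$ reaches leaf $i$.

Since $h$ depends on every variable, sibling leaves have different labels. Hence $2^{D-1}\le\mathrm{alt}(h)\le2^D-1$, and Theorem 4.2 applies with $D-1\le\ell\le D$. ∎

## 5 Negating the Inputs

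A circuit of energy $E$ may depend on exponentially many variables, so we cannot compute a shift by placing a NOT gate on each of them. We pass through a query procedure instead.

### 5.1 From a Circuit to an Auditing Procedure

Sun et al. prove $\mathrm{DT}=O(\mathrm{EC}^2)$ by resolving the NOT gates in topological order. Algorithm 2 follows the same order. After its first step, however, it reads a variable only when the answer 1 is certain to activate a gate. This bounds the number of ones that it sees.

> **Algorithm 2: Auditing the input of a circuit for $g$**
>
> 1. Read, as one batch, all variables that feed a NOT gate, an OR gate, or an AND gate whose two inputs are both variables.
> 2. For $s=0,\dots,m$:
>    - (a) Let $z$ agree with the answers so far and be 0 elsewhere. Call an unread variable *exposed* if it feeds an AND gate whose other input is a gate of stage at most $s$ that is active on $z$.
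>    - (b) If there are exposed variables, read all of them as one batch and return to (a).
> 3. Return $g(z)$.

**Lemma 5.1.** *Let $E\ge1$ be an integer and let $\mathrm{EC}(g)\le E$. Then $g$ is computed by a deterministic procedure that adaptively reads at most $2E+2$ batches, each of at most $3E$ previously unread variables, and sees at most $4E$ ones in total.*

### 5.2 From the Procedure Back to a Circuit

The same procedure computes a shift $g(x\oplus\sigma)\oplus\beta$. Its rare answers are now the *surprises*, meaning the variables with $x_i\ne\sigma_i$. The positions of the surprises may take order $E\log E$ bits to describe, but their numbers in the successive batches take only $O(E)$ bits.

We use one-sided questions only to learn these numbers. Once the number of ones in a set of variables is known, the negation of each variable in the set is a monotone function of the others. This is Berkowitz's (1982) pseudo-complement, and it makes all the remaining questions two-sided.

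**Lemma 5.2.** *Let $E\ge1$ be an integer and let $\mathrm{EC}(g)\le E$. Every shift of $g$ is computed by a monotone program with work at most $252E^2$, with at most $(12E^2+1)^{4E}$ leaves, and with at most $12E$ one-sided nodes on each path.*

Reporting each one-sided answer separately would give energy $O(E^2\log E)$. Scanning removes the logarithm.

**Theorem 5.3 (The largest gap between shifts).** $\Gamma(E)=\Theta(E^2)$.

*Proof.* Apply Lemma 3.1 to the program of Lemma 5.2, with $t=\lceil\log(E+1)\rceil$. There are $R=O(E/t)$ rounds. Each contributes at most $\lceil\log N\rceil+2^{t+1}=O(Et)$, and $W=O(E^2)$. Thus $\Gamma(E)=O(E^2)$.

The matching example is known. The function $\mathrm{AND}_n$ is a shift of $\mathrm{OR}_n$. We have $\mathrm{EC}(\mathrm{OR}_n)=O(\sqrt n)$ (Sun et al., 2018, Proposition 1), while $\mathrm{EC}(\mathrm{AND}_n)\ge n/3$ (Dinesh et al., 2018, Theorem 1.2). ∎

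## 6 Conclusion and Future Directions

We determined the worst-case energy of a decision tree, including its leading constant, and the order of the largest energy gap between shifts. In both cases the circuit asks many cheap questions in order to avoid a few expensive answers.

The hard functions of Corollary 4.3 have exponentially many variables. For functions of $n$ variables, Theorem 3.2 and the known linear bound give energy $O(\min\{n,D^2/\log D\})$. We do not know whether this is tight for all $n$ and $D$. Alternation is at most $n$, so Theorem 4.2 cannot decide the question when $n$ is polynomial in $D$.

We also placed no restriction on circuit size. It would be interesting to know whether the bound of Theorem 5.3 can be achieved with only a polynomial increase in size.

## A Deferred proofs

### A.1 Elementary facts

**Fact 1** (cf. Dinesh et al., 2018, Proposition 2.2). *The pairs $\{\gamma_s,\nu_s\}$ are disjoint, and on every input each pair contains exactly one active gate. If a circuit of energy at most $E$ has $m$ inner and $m'$ outer NOT gates, then $m+m'\le E$.*

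Disjointness follows from our assumptions on NOT gates. For the inequality, note that all outer NOT gates are active on the all-zero input.

**Fact 2.** *Suppose that $x\le y$ give the same values to the outer NOT gates and to $\nu_1,\dots,\nu_s$. Then every gate of stage at most $s$ that is active on $x$ is active on $y$.*

Such a gate is either one of the listed NOT gates, or an AND or OR of variables and gates of stage at most $s$. The claim follows by induction in topological order.

**Fact 3.** *If $K$ is a random nonnegative integer and $0<\theta\le\frac12$, then its entropy satisfies $H(K)\le\mathbb E[K]\log(1/\theta)+2\theta$.*

This is Gibbs' inequality for the distribution $q(k)=(1-\theta)\theta^k$, together with $\log\frac1{1-\theta}\le2\theta$.

### A.2 Proofs for Section 3

*Proof of Lemma 3.1.* The padding does not change the number of leaves. No exit of round $b$ is an ancestor of another exit of that round, so $N_b\le N$. If there are no two-sided nodes, these exits have depth $bt$, so $N_b\le2^{bt}$.

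We first check that the circuit of Algorithm 1 is acyclic. Order the nodes by round, then by word, then by depth. Words are compared in dictionary order, with 1 before 0 and with a prefix before its extensions. Every node comes after its ancestors. A node with word $p0$ also comes after every exit of its round whose word begins with $p1$. Hence each $r_u$ is built from variables, constants, and signals $r_v$ of earlier nodes.

Next we show, by induction in this order, that $r_u(x)=1$ exactly when $x$ reaches $u$. This holds for the root. Let $v$ be the parent of $u$. If $x$ does not reach $v$, then $r_v=0$ and so $r_u=0$. If $x$ reaches $v$, the gates of $v$ and of its ancestors keep their original values after step 2. This settles the cases of steps 4 and 5.

In step 6, the induction hypothesis shows that $G_{b,p1}=1$ exactly when the exit of round $b$ reached by $x$ has a word beginning with $p1$. Since $x$ reaches $v$, that word begins with $p$ followed by $\varphi_v(x)$. Thus $G_{b,p1}=\varphi_v(x)$, as required. It follows that the circuit computes $f$.

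It remains to count the active gates on an input $x$.

- The constants can be obtained as $x_1\vee\neg x_1$ and $x_1\wedge\neg x_1$, with at most 2 active gates.
- The signals $r_v$ and the gates of step 2 are inactive off the path of $x$. On the path there is one new signal $r_u$ per internal node, and there are three gates per original gate. Including the padding, they contribute at most $3W+Rt$.
- Exactly one exit of round $b$ is reached. The balanced OR trees of that round therefore contribute at most $\lceil\log N_b\rceil$ together, and the gates $G_{b,p}$ with $|p|<t$ contribute at most $t$.
- Each round has at most $2^t-1$ NOT gates.
- At most one input of the final OR tree equals 1, so this tree contributes at most $\lceil\log N\rceil$.

Summing these terms and using $2t\le2^t$ proves the lemma. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 4.2.* Take a circuit for $f$ of energy $E=\mathrm{EC}(f)$. Its output is a gate, since $f$ is not a variable. We may assume that $E+1\le\ell^2$, since otherwise the bound holds trivially.

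Each gate has at most two inputs, so $|L_i|\le(m+1)2^i$. By Fact 1,
$$|V_j|+1\le m'+2(m+1)(2^j-1)+1\le(E+1)2^{j+1}\le\ell^2\,2^{j+1}.$$

Let $x^0\le\dots\le x^a$ be an alternating chain with $a=\mathrm{alt}(f)$, and let $X$ be uniform on it, so that $H(X)=\ell$. If $x^i$ and $x^k$ with $i<k$ had the same $j$-signature, Lemma 4.1 with $z=x^{i+1}$ would give $f(x^i)=f(x^{i+1})$. Hence the $j$-signature determines $X$. Along a chain, the restriction to $V_j$ takes at most $|V_j|+1$ values.

Let $\mu_j=\sum_{s=0}^m\mathbb E[K_{j,s}(X)]$ be the expected number of active gates in $L_j$. Set
$$\theta=\frac{\log\ell}{4\ell},\qquad\Lambda=\log\frac1\theta,\qquad J=\lfloor\ell-2\log\ell-1\rfloor .$$
Subadditivity of entropy and Fact 3 give, for every $j\ge1$,
$$\ell\le(2\log\ell+j+1)+\mu_j\Lambda+2\theta(m+1).$$
Therefore $J-j\le\mu_j\Lambda+2\theta(m+1)$.

Since $\log\ell\le4\sqrt\ell$, we have $2\theta J\le\frac12\log\ell\le\Lambda$. Summing over $j=1,\dots,J$ now yields
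$$\frac{J(J-1)}2\le\Lambda\Big(\sum_{j=1}^J\mu_j+m+1\Big).$$
The layers $L_1,\dots,L_J$ and the $m$ pairs $\{\gamma_s,\nu_s\}$ are pairwise disjoint, and each pair always contains an active gate. Hence $\sum_j\mu_j+m\le E$, and so $E+1\ge J(J-1)/(2\Lambda)$. Finally, $J-1\ge\ell-2\log\ell-3>0$, which gives the stated bound. ∎

### A.4 Proofs for Section 5

*Proof of Lemma 5.1.* The claim is trivial if $g$ is a variable. Otherwise, run Algorithm 2 on a circuit for $g$ of energy at most $E$.

An OR gate fed by a variable is active on the all-one input, and so is an AND gate fed by two variables. There are thus at most $E$ such gates. There are also at most $E$ outer NOT gates. Hence the first batch has at most $3E$ variables. Each remaining variable feeds only AND gates whose other input is a gate.

Let $Q$ be the set of inputs consistent with the answers so far, so that $z$ is its least element. We claim that throughout iteration $s$, the outer NOT gates and $\nu_1,\dots,\nu_s$ are constant on $Q$. For $s=0$ this follows from step 1.

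Iteration $s$ ends when no variable is exposed. At that point every gate of stage at most $s$ is constant on $Q$, by induction in topological order. Indeed, a gate that is not fed by an unread variable has constant inputs. A gate that is fed by an unread variable is an AND gate whose other input is constant on $Q$. That input is inactive on $z$, since the variable is not exposed, so the AND gate is 0 on all of $Q$.

If $s<m$, it follows that $\gamma_{s+1}$ and $\nu_{s+1}$ are constant on $Q$, which proves the claim. If $s=m$, it follows that the output is constant on $Q$, so the algorithm is correct.

Assign to each exposed variable an AND gate that witnesses its exposure. Distinct variables receive distinct gates, because each of these gates has only one variable input. The other input of the gate is active on $z$. By the claim and Fact 2, it is active on all of $Q$. This has two consequences.

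- On the largest element of $Q$, the gates assigned to all currently exposed variables are active. Hence each batch after the first has at most $E$ variables.
- On the true input, each exposed variable with value 1 activates its assigned gate. Hence at most $E$ ones are seen after the first batch, and at most $4E$ in total.

After the first batch, at most $E$ batches contain a 1. A batch with no 1 leaves $z$ unchanged, so no exposed variable remains and the iteration ends. There are at most $m+1\le E+1$ such batches. The total is at most $2E+2$. ∎

*Proof of Lemma 5.2.* Let $f(x)=g(x\oplus\sigma)\oplus\beta$, and run the procedure of Lemma 5.1 on $x\oplus\sigma$. Split each batch into at most two nonempty *blocks*, according to the value of $\sigma_i$. On each run there are at most $4E+4$ blocks, each of size at most $3E$, and at most $4E$ surprises. We describe how the program reads one block $B$, whose variables are listed in a fixed order.

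Suppose first that $\sigma_i=0$ on $B$. For $A\subseteq B$, let $T(A,k)$ indicate that at least $k$ variables of $A$ equal 1. Then $T(A,0)=1$. For $k\ge1$ we have $T(\emptyset,k)=0$ and
$$T(A\cup\{i\},k)=T(A,k)\vee\big(T(A,k-1)\wedge x_i\big)\qquad(i\notin A).\tag{1}$$

For $k=1,2,\dots$, the program uses a one-sided node that computes $T(A,k)$ for every prefix and every suffix $A$ of $B$, and asks $T(B,k)$. By (1), and using the gates of the preceding node, this takes at most $4|B|$ gates. The sequence stops when the answer shows that there are fewer than $k$ surprises. If $B$ contains $c$ surprises, this happens after $c+1$ nodes, and $c$ is then known.

The program now asks for each $x_i$ with $i\in B$. Since exactly $c$ variables of $B$ equal 1, we have $\neg x_i=T(B\setminus\{i\},c)$. Let $P$ be the prefix before $i$ and $S$ the suffix after it. Then
$$T(B\setminus\{i\},c)=\bigvee_{k=0}^c\big(T(P,k)\wedge T(S,c-k)\big).\tag{2}$$
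This takes $2c+1$ further gates and makes the node two-sided.

Now suppose that $\sigma_i=1$ on $B$. Let $T(A,k)$ indicate that fewer than $k$ variables of $A$ equal 0. By De Morgan's laws, the initial values, (1) and (2) all hold with $\wedge$ and $\vee$ exchanged and with the constants 0 and 1 exchanged. The questions $T(B,1),\dots,T(B,c+1)$ again determine the number $c$ of surprises. Given that exactly $c$ variables of $B$ equal 0, we again have $\neg x_i=T(B\setminus\{i\},c)$. The same construction therefore applies.

In both cases the block uses $c+1$ one-sided nodes, and its work is at most
$$(c+1)(4|B|+1)+|B|(2c+2)\le7|B|(c+1)\le21E(c+1).$$
Along any path, the sum of $c+1$ over the blocks is at most $4E+(4E+4)\le12E$. This bounds the number of one-sided nodes by $12E$ and the work by $252E^2$. Each leaf is labeled with the output of the procedure, complemented if $\beta=1$.

Finally, the leaf reached is determined by the sequence of answers that the procedure receives on $x\oplus\sigma$. These sequences form a prefix-free set. Each has length at most $3E(2E+2)\le12E^2$ and contains at most $4E$ ones. They remain distinct when padded with zeros to length $12E^2$, so there are at most $(12E^2+1)^{4E}$ of them. ∎
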